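\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\bm 1}
\newcommand{\bY}{\bm Y}
\newcommand{\bd}{\bm d}
\newcommand{\bM}{\bm M}
\newcommand{\bp}{\bm p}
\newcommand{\calK}{\mathcal K}
\DeclareMathOperator{\Var}{Var}

\title{Adaptive Thresholds for Arbitrarily Many Imbalanced Classes: Optimal Normal Approximation and Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a procedure which flags a standardized measurement if it exceeds a threshold depending on its class. The proportional rule lowers the thresholds of rare classes. However, the known central limit theorem for its nonparametric estimator keeps the class distribution fixed. We allow for any number of classes, with probabilities $p_k$ which may depend on the sample size $n$, and with unknown means and variances. For an estimator which weights residuals by class size, a Berry--Esseen bound of the optimal order $(np_k)^{-1/2}$ is shown, whose constant does not depend on the number of classes. For the existing estimator the bound is multiplied by an index of imbalance. This factor cannot be removed, and the central limit theorem of that estimator can fail with $\sqrt n$ classes. Further, the Gaussian and bootstrap approximations for the weighted estimator hold jointly for all classes with $np_k\ge(\log n)^8$.
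\end{abstract}

\section{Introduction}

A population is considered which is divided into classes of unequal size. Measurements are standardized within their class and compared with a threshold, which is determined from a learning sample of size $n$. Screening programmes and patient monitoring are typical applications. There the small classes often contain the cases at risk, and cross-classifying a few risk factors produces many of them.

The \emph{proportional rule} of \citet{SRR} raises the sensitivity for small classes and keeps the overall false alarm rate at a given level $\alpha$. \citet{St25} estimates it by quantiles of the pooled residuals. His main results are a central limit theorem (CLT), its extension to estimated means and variances, and a bootstrap version (Theorems 4.2, 5.2 and 6.1 and Section 5.2 there). They rest on the functional delta method, so that the number $K$ of classes and their probabilities $p_k$ are fixed, and they provide no error bound. The sequel \citet{St26} studies a different threshold function, estimated by sliding windows. Its CLTs keep the window width, and hence the window probabilities, fixed as well.

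Two difficulties arise if classes are allowed to be rare and numerous. The threshold of a rare class may be a quantile far in the tail, and each class adds two nuisance parameters, as in the problem of \citet{NS}. For linear models it is known that the residual empirical process acquires a bias when the number of parameters reaches the order $\sqrt n$, see \citet{Mammen}, and \citet{CL} for conditions excluding this. \citet{CW} correct a related bias in panel quantile regression, under growth conditions on the number of units. Berry--Esseen bounds of optimal order for quantiles of directly observed data are due to \citet{Reiss} and, under dependence, \citet{LS}. These results do not cover residual quantiles at estimated levels.

We show that no condition on $K$ is needed if each residual is weighted by the relative frequency of its class. The estimated threshold of class $k$ is then normal up to an error $C/\sqrt{np_k}$, and this order is optimal. The weighting has no tuning parameter and increases the asymptotic variance by at most the factor $1/(1-\alpha)$. For the pooled estimator we obtain the bound $CK\sum_jp_j^2/\sqrt{np_k}$, whose order is attained as well. The joint CLT and the bootstrap are extended to growing sets of classes.

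Section~\ref{sec:method} introduces the model and the estimators. The normal approximations are given in Section~\ref{sec:normal}, and Section~\ref{sec:boot} treats the bootstrap. Two examples in Section~\ref{sec:ex} establish sharpness. All proofs are collected in the appendix.

\section{Methodology}\label{sec:method}

The learning sample consists of pairs $(X_i,Z_i)$, $1\le i\le n$, with
\[
X_i=\mu(Z_i)+\sigma(Z_i)U_i .
\]
Here $\mu(\cdot)$ and $\sigma(\cdot)>0$ are unknown, and $U_i$ has an unknown c.d.f.\ $\Psi$. The label $Z_i$ takes one of $K\le\infty$ values $1,2,\dots$, with probabilities $p_k>0$. Both $K$ and $\bp=(p_k)$ may depend on $n$. Put $s_2=\sum_jp_j^2$ and $s_3=\sum_jp_j^3$. For $\alpha\in(0,1)$, the proportional rule flags a standardized measurement of class $k$ if it exceeds
\[
c_k=\Psi^{-1}(\pi_k),\qquad \pi_k=\frac{(1-\alpha)p_k}{s_2}.
\]

\subsection{Proposed estimator}

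Let $n_j$ be the size of class $j$ in the sample, $\hat p_j=n_j/n$ and $\hat s_2=\sum_j\hat p_j^2$. Denote by $\hat\mu(j)$ and $\hat\sigma^2(j)$ the sample mean and variance of class $j$, with divisor $n_j$. The residuals are $\hat U_i=(X_i-\hat\mu(Z_i))/\hat\sigma(Z_i)$, where $0/0=0$. We study
\begin{equation}\label{eq:est}
\hat c_k=\inf\Big\{x\in\R:\ \frac1n\sum_{i=1}^n\hat w_{Z_i}\ind\{\hat U_i\le x\}\ge(1-\alpha)\hat p_k\Big\}\in[-\infty,\infty]
\end{equation}
for two choices of the weights $\hat w_j$. The following table lists them together with their population versions $w_j$, the second moment $s_*=\sum_jp_jw_j^2$, and an index $\chi$ used below.
\[
\begin{array}{l|cccc}
 & \hat w_j & w_j & s_* & \chi\\ \hline
\text{pooled estimator} & \hat s_2 & s_2 & s_2^2 & Ks_2\\
\text{weighted estimator} & \hat p_j & p_j & s_3 & 1
\end{array}
\]
The pooled estimator is the residual quantile at level $(1-\alpha)\hat p_k/\hat s_2$, as introduced in \citet[Section 5]{St25}. The weighted estimator is our proposal. Note that $Ks_2\ge1$, with equality only for balanced classes.

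The reason for the weighting is as follows. Standardization changes the expected number of residuals below $x$ by a bounded amount in each class, whatever its size. The total bias is therefore governed by the sum of the class weights. This sum can be as large as $K\hat s_2$ under pooling, but it equals one for the proposed weights.

\section{Normal approximation}\label{sec:normal}

\subsection{Preliminaries and assumptions}

Fix $\Psi$, $\alpha$ and $\varepsilon\in(0,1/2]$. We write $(U,Z)$ for a generic pair and $\Phi,\varphi$ for the standard normal c.d.f.\ and density.

\medskip\noindent
\textbf{Assumption (A1):} The pairs $(U_i,Z_i)$ are i.i.d., $U$ and $Z$ are independent, $EU=0$, $EU^2=1$ and $EU^4<\infty$.

\smallskip\noindent
\textbf{Assumption (A2):} $\Psi$ is continuous and has a positive continuous density $f$ on $\{0<\Psi<1\}$.

\smallskip\noindent
\textbf{Assumption (A3):} $\pi_j\le1-\varepsilon$ for all $j$.

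\smallskip\noindent
\textbf{Assumption (A4):} Either (a) $\pi_k\ge\varepsilon$ for those classes $k$ whose thresholds are estimated, or (b) $f$ is continuously differentiable on some lower tail $\{0<\Psi<u_0\}$, and the functions $(1+|x|)f(x)/\sqrt{\Psi(x)}$ and $\Psi(x)|f'(x)|/f^2(x)$ are bounded there.

\smallskip\noindent
\textbf{Assumption (A5):} $EU^6<\infty$, and $f$ is continuously differentiable on $\{0<\Psi<1\}$.

\medskip
Assumption (A3) says that the rule is defined, with a margin. Condition (A4)(b) is only needed for thresholds which move into the tail. Its second bound is the condition of \citet{CR}. It holds, for instance, for the normal, logistic, lognormal and Student laws, and for gamma laws with shape at least two. Assumption (A5) is only used for error bounds and for growing sets of thresholds.

Let $\bY=(U,U^2-1)^\top$ and $\bd(x)=f(x)(1,x/2)^\top$, and define
\[
\xi_x(U)=\ind\{U\le x\}-\Psi(x)+\bd(x)^\top\bY,\qquad v(x)=E\xi_x^2(U).
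\]
This is the usual influence function of the empirical c.d.f.\ of location-scale residuals, cf.\ \citet{AVK}. The class frequencies contribute the term
\[
\ell_{k,\pi}(Z)=(1-\alpha)(\ind\{Z=k\}-p_k)-2\pi(p_Z-s_2)
\]
at $\pi=\pi_k$. Put $\phi_k(U,Z)=\ell_{k,\pi_k}(Z)-w_Z\,\xi_{c_k}(U)$. Its variance is
\[
\omega_k^2=(1-\alpha)^2p_k(1-p_k)-4(1-\alpha)\pi_kp_k(p_k-s_2)+4\pi_k^2(s_3-s_2^2)+s_*v(c_k).
\]
The standardized estimator and its linear approximation are
\[
T_k=\frac{\sqrt n\,s_2f(c_k)}{\omega_k}(\hat c_k-c_k),\qquad
L_k=\frac1{\sqrt n\,\omega_k}\sum_{i=1}^n\phi_k(U_i,Z_i).
\]
Since $\pi_j\le1$ for all $j$, we have
\begin{equation}\label{eq:adm}
s_2\le\max_jp_j\le\frac{s_2}{1-\alpha},\qquad s_2^2\le s_3\le\frac{s_2^2}{1-\alpha}.
\end{equation}
In particular, weighting increases $\omega_k^2$ by at most the factor $1/(1-\alpha)$.

\subsection{Berry--Esseen bound and central limit theorem}

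The following theorem is our main result.

\begin{theorem}\label{th:BE}
Under Assumptions (A1)--(A5) there is a constant $C$, depending only on $\Psi$, $\alpha$ and $\varepsilon$, such that for all $n$, $K$, $\bp$ and $k$
\[
\sup_{t\in\R}|P(T_k\le t)-\Phi(t)|\le
\begin{cases}
\dfrac{C}{\sqrt{np_k}} & \text{for the weighted estimator},\\[3mm]
\dfrac{C\,Ks_2}{\sqrt{np_k}} & \text{for the pooled estimator}.
\end{cases}
\]
\end{theorem}

The first bound only involves the expected size of the class under consideration. There may be infinitely many other classes, and a positive fraction of the sample may lie in classes with one or two observations. If $\mu(\cdot)$ and $\sigma(\cdot)$ are known and the $U_i$ replace the residuals, as in \citet[Theorem 4.2]{St25}, the proof gives the first bound for the pooled estimator too, with $\bd$ replaced by zero.

Next we consider the classes in a nonrandom set $\calK=\calK_n$ jointly. Let $\bm\Gamma=(\Gamma_k)_{k\in\calK}$ be a centered Gaussian vector with covariances $E(\phi_k\phi_l)/(\omega_k\omega_l)$, and let $\mathcal A$ be the set of all, possibly unbounded, rectangles in $\R^{\calK}$.

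\begin{theorem}\label{th:CLT}
Suppose that (A1)--(A4) hold and that $\chi=O(1)$, which is no restriction for the weighted estimator. Assume that either
\begin{itemize}
\item[(i)] $|\calK|$ is bounded and $\min_{k\in\calK}np_k\to\infty$, or
\item[(ii)] (A5) holds and $\min_{k\in\calK}np_k\ge(\log n)^8$.
\end{itemize}
Then, as $n\to\infty$, we have $\max_{k\in\calK}|T_k-L_k|=o_P(1)$ and
\[
\sup_{A\in\mathcal A}\big|P\big((T_k)_{k\in\calK}\in A\big)-P(\bm\Gamma\in A)\big|\to0 .
\]
\end{theorem}

For a fixed finite $\bp$ with all $\pi_j<1$, conditions (A3), (A4)(a) and $\chi=O(1)$ hold automatically for some $\varepsilon$. Thus case (i) contains the fixed-class CLT for the pooled estimator, with an explicit covariance matrix. We point out that the proofs of \citet{St25} use moments truncated at a fixed constant, which avoids moment conditions. We treat the ordinary sample moments. The two versions agree for bounded measurements and a large truncation constant.

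\section{Bootstrap}\label{sec:boot}

The normalization of $T_k$ involves the unknown density, which can be circumvented by resampling. As in \citet{St25}, draw $n$ pairs with replacement from the learning sample. Let $\hat c_k^*$ be the estimator \eqref{eq:est} for the resample, with frequencies, weights and residuals all recomputed. Write $P^*$ for the conditional probability given the data.

\begin{theorem}\label{th:boot}
Under the assumptions of Theorem~\ref{th:CLT},
\[
\sup_{A\in\mathcal A}\big|P^*\big((\hat c_k^*-\hat c_k)_{k\in\calK}\in A\big)-P\big((\hat c_k-c_k)_{k\in\calK}\in A\big)\big|\to0
\]
in probability, as $n\to\infty$.
\end{theorem}

In particular, under (A1)--(A4) the bootstrap percentile interval based on the weighted estimator has asymptotically correct coverage for $c_k$ whenever $np_k\to\infty$.

\section{Examples}\label{sec:ex}

To assess the bounds of Theorem~\ref{th:BE}, we look at many balanced classes and at one majority class accompanied by many minority classes.

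\begin{theorem}\label{th:sharp}
Let $\Psi=\Phi$ and assume (A1).
\begin{itemize}
\item[(i)] Let $p_j=1/K$ and $n=\nu K$ for a fixed integer $\nu\ge1$, so that $np_1=\nu$. Then, for both estimators,
\[
\liminf_{K\to\infty}\ \sup_t|P(T_1\le t)-\Phi(t)|\ge\frac1{2e\sqrt\nu}.
\]
\item[(ii)] Let $p_1=a\in(1-\alpha,1)$ be fixed and $p_j=(1-a)/(K-1)$ for $j\ge2$, where $K\to\infty$ and $K=O(\sqrt n)$. Put $x_0=\Phi^{-1}((1-\alpha)/a)$. Then the pooled estimator satisfies, for each $t$,
\[
P(T_1\le t)=\Phi\Big(t+\frac{\vartheta K}{\sqrt n}\Big)+o\Big(\frac K{\sqrt n}\Big),\qquad
\vartheta=\frac{a^2(x_0^3-3x_0)\varphi(x_0)}{4\lim_n\omega_1}.
\]
\end{itemize}
\end{theorem}

By (i), the order $(np_k)^{-1/2}$ cannot be improved, and the condition $np_k\to\infty$ cannot be dropped from the CLT. In (ii) we have $\vartheta\ne0$ unless $x_0\in\{0,\pm\sqrt3\}$. The error of the pooled estimator then has the exact order $Ks_2/\sqrt{np_1}$, and its CLT fails for $K\asymp\sqrt n$, even for the majority class. For the same class the weighted estimator has error $O(n^{-1/2})$, however fast $K$ grows.

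\appendix
\section{Proofs}

\subsection{Auxiliary results}

Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\Psi,\alpha,\varepsilon$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L_q$ norm, and $G$ for a standard normal variable independent of everything else. Besides the classical inequalities of Bernstein, Doob, Rosenthal and von Bahr--Esseen, we use two known results.

First, let $g_i$ be a centered function of the $i$th of finitely many independent variables, with $\sum_iEg_i^2=1$. Let $\Delta$ be a function of all the variables and $\Delta_i$ a function of all but the $i$th. By \citet[Theorem 2.2, (2.9)]{CS} and the Chebyshev and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:CS}
\begin{split}
&\Big|P\Big(\sum_ig_i+\Delta\le z\Big)-\Phi(z)\Big|\\
&\quad\le\frac{C}{(1+|z|)^2}\Big[\sum_iE|g_i|^3+\|\Delta\|_2+\|\Delta\|_2^2+\Big(\sum_i\|\Delta-\Delta_i\|_2^2\Big)^{1/2}\Big].
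\end{split}
\end{equation}

Second, consider $n$ i.i.d.\ centered vectors of dimension at most $n$, whose coordinates have variances in $[1/2,2]$ and are bounded by $B_n$, where $B_n^2(\log n)^7=o(n)$. Then the law of their normalized sum approaches the Gaussian law with the same covariance, uniformly over rectangles. The same holds in probability for the conditional law of the centered bootstrap sum. Moving the faces of a rectangle by at most $a$ changes its Gaussian probability by at most $Ca\sqrt{\log n}$. See \citet[Propositions 2.1 and 4.3, Lemma A.1]{CCK}.

Put $Q=\Psi^{-1}$, $V=\Psi(U)$ and $\bM(u)=E[\bY\ind\{V\le u\}]$. Under (A4)(a) let $I_0=[\varepsilon/2,1-\varepsilon/2]$ and $I=[\varepsilon/4,1-\varepsilon/4]$. Under (A4)(b) let $I_0=(0,1-\varepsilon/2]$ and $I=(0,1-\varepsilon/4]$. Throughout, $x$ and $\pi$ are related by $\pi=\Psi(x)$. We abbreviate $\bd=\bd(x)$, $v=v(x)$ and
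\[
\beta=|\bd|,\qquad \bm e=\bd/\beta,\qquad \kappa=\frac{\bd^\top\bM(\pi)}{\pi(1-\pi)},\qquad
\gamma^2=E\Var(\bm e^\top\bY\mid\ind\{V\le\pi\}).
\]
For a sample $U_1,\dots,U_m$ let $\bar\bY=(\bar Y_1,\bar Y_2)^\top$ be the mean of the $\bY_i$, let $\hat\sigma=(1+\bar Y_2-\bar Y_1^2)^{1/2}$ be its standard deviation, and put
\[
\theta=\bar Y_1+\hat\sigma x,\qquad D=\sqrt m\,|\bar\bY|,\qquad\lambda=m\pi .
\]
If $\hat\sigma>0$, the $i$th residual is at most $x$ if and only if $V_i\le\Psi(\theta)$, almost surely.

\begin{lemma}\label{lem:basic}
Assume (A1)--(A4).
\begin{itemize}
\item[(i)] For $\pi\in I$ we have $\beta+|\bM(\pi)|\le C\sqrt\pi$, $|\bM'(\pi)|\le C/\sqrt\pi$, $|\kappa|\le C$, $\gamma\asymp1$ and
\[
v=\pi(1-\pi)(1+\kappa)^2+\beta^2\gamma^2\asymp\pi .
\]
Moreover, $\omega_k^2\asymp p_k$ if $\pi_k\in I$.
\item[(ii)] Uniformly in $\pi\in I_0$, as $u/\pi\to1$,
\[
f(x)(Q(u)-x)=(u-\pi)(1+o(1)),\qquad|\bd(Q(u))-\bd(x)|=\sqrt\pi\,o(1).
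\]
Under (A5) both $o(1)$ terms are $O(|u/\pi-1|)$ for $|u/\pi-1|\le\varepsilon/4$, and $v\circ Q$ has a bounded derivative on $I$.
\item[(iii)] For $\pi\in I_0$ and any sample, $|\sqrt{m\Psi(\theta)}-\sqrt\lambda|\le CD$. Hence $|m\Psi(\theta)-\lambda|\le C(\sqrt\lambda D+D^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The bound on $\beta$ follows from (A4) and continuity, and that on $\bM$ from the Cauchy--Schwarz inequality. Markov's inequality gives the bound on $\bM'(\pi)=(x,x^2-1)^\top$. The function
\[
(\bm e,\pi)\mapsto\Var(\bm e^\top\bY)-\frac{(\bm e^\top\bM(\pi))^2}{\pi(1-\pi)}
\]
is continuous and positive for unit vectors $\bm e$, since $\bm e^\top\bY$ has no atoms. It has a positive continuous extension to $\pi=0$, because $|\bM(\pi)|^2/\pi\le E[|\bY|^2\ind\{V\le\pi\}]\to0$. Thus $\gamma\asymp1$. The formula for $v$ is the variance decomposition given $\ind\{V\le\pi\}$. As $|\kappa|\le C\beta/\sqrt\pi$, either $|\kappa|\le1/2$ or $\beta\ge\sqrt\pi/C$, so that $v\asymp\pi$.

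By \eqref{eq:adm}, $\ell_{k,\pi_k}(Z)=(1-\alpha)\ind\{Z=k\}+O(p_k)$ and $s_*v(c_k)\asymp p_ks_2\ge p_k^2/C$. Therefore $p_k\le C(E\ell_{k,\pi_k}^2+p_k^2)\le C\omega_k^2\le Cp_k$.

(ii) The function $\log f\circ Q$ is uniformly continuous on compact subsets of $(0,1)$. Its derivative at $u$ is $(f'/f^2)(Q(u))=O(1/u)$, near zero under (A4)(b) and on all of $I$ under (A5). Together with $Q'=1/f\circ Q$ this gives both expansions. Under (A5) it also gives $|(\bd\circ Q)'(\pi)|\le C/\sqrt\pi$. Now differentiate $v=\pi(1-\pi)+2\bd^\top\bM(\pi)+\Var(\bd^\top\bY)$ and use (i).

(iii) We have $|\hat\sigma-1|\le|\bar Y_1|+|\bar Y_2|$, hence $|\theta-x|\le2(1+|x|)|\bar\bY|$. If $|\bar\bY|$ is below a small constant, each $y$ between $x$ and $\theta$ satisfies $\Psi(y)\in I\cup\{0\}$ and $1+|y|\ge(1+|x|)/2$. On this segment $\sqrt\Psi$ has Lipschitz constant $C/(1+|x|)$. Otherwise use $|\sqrt{\Psi(\theta)}-\sqrt\pi|\le1$.
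\end{proof}

\subsection{Proof of the Berry--Esseen bound}

We first treat one class. Conditioning on an order statistic, a device used by \citet{Bj} for trimmed $L$-statistics, avoids the Bahadur remainder, which is too large for our purpose.

\begin{lemma}\label{lem:one}
Assume (A1)--(A5). Let $S$ be the number of residuals not exceeding $x$ in a class of size $m\ge1$, where $\pi\in I_0$. Then, with $b=1+\sqrt\lambda$,
\[
|P(S-\lambda\ge y)-P(\sqrt{mv}\,G\ge y)|\le\frac Cb\Big(1+\frac{|y|}b\Big)^{-3/2},\qquad y\in\R .
\]
\end{lemma}

\begin{proof}
In steps 1)--4) we assume $\lambda\ge\lambda_0$ and $|y|\le\delta\lambda/2$. Here $\delta\le\varepsilon/8$ is chosen small and then $\lambda_0$ large. The constants in the expansions below do not depend on these choices. Let $r=\lceil\lambda+y\rceil$ and $z=(r-\lambda)/\sqrt\lambda$, so that $|z|\le\delta\sqrt\lambda$, $r\asymp\lambda$ and $m-r\asymp m$. Call an error \emph{negligible} if it is at most $C\lambda^{-1/2}(1+|z|)^{-2}$. Rounding changes the normal probability by a negligible amount. It thus suffices to show that $P(S\ge r)-P(\sqrt{v/\pi}\,G\ge z)$ is negligible.

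1) Let $u=V_{(r)}$ be the $r$th order statistic and $\zeta=(mu-r)/\sqrt\lambda$. The density $f_\zeta$ of $\zeta$ is proportional to $e^{l(t)}$, where
\[
l(t)=(r-1)\log\Big(1+\frac{t\sqrt\lambda}r\Big)+(m-r)\log\Big(1-\frac{t\sqrt\lambda}{m-r}\Big).
\]
For $|t|\le\sqrt\lambda/C$, Taylor's formula gives $l(t)=-t^2/(2\gamma_r^2)+O((1+|t|^3)/\sqrt\lambda)$, with
\[
\gamma_r^2=\frac{r(m-r)}{m\lambda}=1-\pi+O(|z|/\sqrt\lambda),\qquad\gamma_r\asymp1 .
\]
By concavity, $l(t)\le C-|t|/C$ for all $t$. Hence $|e^{l(t)}-e^{-t^2/(2\gamma_r^2)}|\le C\lambda^{-1/2}e^{-|t|/C}$ on $\R$. Integrating to compare the normalizing constants, we obtain
\begin{equation}\label{eq:beta}
|f_\zeta(t)-\gamma_r^{-1}\varphi(t/\gamma_r)|\le C\lambda^{-1/2}e^{-|t|/C}.
\end{equation}
So $\zeta$ has bounded moments of each order, and $P(|\zeta|>\delta\sqrt\lambda)$ is negligible.

2) In this step and the next we condition on $\zeta$, where $|\zeta|\le\delta\sqrt\lambda$. Note that $u/\pi-1=(z+\zeta)/\sqrt\lambda$. Up to their order, the $V_i$ are now independent: $r-1$ are uniform on $(0,u)$, one equals $u$, and $m-r$ are uniform on $(u,1)$. Since $|Q(u)|^6\le C/u$, this gives $\sum_iE|\bY_i|^3\le C(r/u+m)\le Cm$. Further,
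\[
mE\bar\bY=-\sqrt\lambda\,\zeta\frac{\bM(u)}{u(1-u)}+\bM'(u)-\frac{\bM(u)}u ,
\]
so that $|E\bar\bY|\le C(1+|\zeta|)/\sqrt m$. The derivative of $\bd^\top\bM(u)/(u(1-u))$ in $u$ is $O(1/\pi)$. With Lemma~\ref{lem:basic}(ii) it follows that
\begin{equation}\label{eq:a}
a_\zeta:=mf(x)(Q(u)-x)-m\bd^\top E\bar\bY=\sqrt\lambda\,(z+(1+\kappa)\zeta)+O(1+z^2+\zeta^2).
\end{equation}
Let $v_-(u)$ and $v_+(u)$ be the variances of $\bm e^\top\bY$ given $V\le u$ and $V>u$. By Lemma~\ref{lem:basic}(i), $v_-\le C/\pi$, $|v_-'|\le C/\pi^2$, $v_+\le C$ and $|v_+'|\le C/\pi$ between $\pi$ and $u$. Therefore
\[
\varsigma^2:=\Var(m\bd^\top\bar\bY)=\beta^2[(r-1)v_-(u)+(m-r)v_+(u)]
=m\beta^2\Big[\gamma^2+O\Big(\frac{1+|z|+|\zeta|}{\sqrt\lambda}\Big)\Big].
\]
For small $\delta$ and large $\lambda_0$ we conclude that
\begin{equation}\label{eq:sd}
\varsigma\asymp\beta\sqrt m\le C\sqrt\lambda,\qquad\varsigma=\beta\gamma\sqrt m+O(1+|z|+|\zeta|).
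\end{equation}

3) Let $\rho$ be a smooth function with compact support which equals $(1+y_2-y_1^2)^{1/2}-1-y_2/2$ for $|\bm y|\le1/4$. Then $\rho(\bm0)=0$ and $|\nabla\rho(\bm y)|\le C\min(1,|\bm y|)$. The unconditional probability of $|\bar\bY|>1/4$ is $O(m^{-3/2})$ and hence negligible. Outside this event, $\{S\ge r\}=\{Q(u)\le\theta\}$ coincides with
\begin{equation}\label{eq:event1}
\Big\{\frac{m\bd^\top(\bar\bY-E\bar\bY)}\varsigma+\Delta\ge\frac{a_\zeta}\varsigma\Big\},\qquad
\Delta=\frac{mf(x)x}\varsigma\,\rho(\bar\bY).
\end{equation}
We apply \eqref{eq:CS} conditionally. By \eqref{eq:sd}, the sum of the third moments is $O(m^{-1/2})$, and the factor in front of $\rho$ is $O(\sqrt m)$.

Write $\bar\bY=E\bar\bY+\bm B'+\bm B''$, where $\bm B'$ and $\bm B''$ are the centered means of $\bY_i\ind\{|\bY_i|\le m\}$ and $\bY_i\ind\{|\bY_i|>m\}$. The bound $\sum_iE|\bY_i|^3\le Cm$ yields $E|\bm B'|^4+E|\bm B''|^2\le Cm^{-2}$. Since $|\rho(\bar\bY)|\le C(|E\bar\bY|^2+|\bm B'|^2+|\bm B''|)$, we get $\|\Delta\|_2\le C(1+\zeta^2)/\sqrt m$.

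Define $\Delta_i$ by replacing $\bY_i$ by $E\bY_i$, and put $\bm h_i=(\bY_i-E\bY_i)/m$. Then
\[
|\Delta-\Delta_i|\le C\sqrt m\,(|\bm h_i||\bar\bY-\bm h_i|+|\bm h_i|^{3/2}).
\]
As $\bm h_i$ and $\bar\bY-\bm h_i$ are independent, $\sum_i\|\Delta-\Delta_i\|_2^2\le C(1+\zeta^2)/m$.

For small $\delta$, \eqref{eq:a} and \eqref{eq:sd} imply $1+|z|\le C(1+|\zeta|)(1+|a_\zeta|/\varsigma)$. Thus the conditional probability of \eqref{eq:event1} differs from $P(\varsigma G\ge a_\zeta\mid\zeta)$ by at most $Cm^{-1/2}(1+\zeta^6)(1+|z|)^{-2}$. The expectation of this bound is negligible.

4) By \eqref{eq:a} and \eqref{eq:sd}, $P(S\ge r)$ lies, up to negligible errors, between the two probabilities $P(\Theta\ge z\pm\mathcal E)$, where
\[
\Theta=\beta\gamma\pi^{-1/2}G-(1+\kappa)\zeta,\qquad\mathcal E=C\lambda^{-1/2}(1+z^2+\zeta^2+G^2).
\]
If $\delta$ is small and $|z|\ge1$, the indicators of both events equal $\ind\{z<0\}$ whenever $|G|+|\zeta|\le|z|/C$. Hence, by \eqref{eq:beta}, replacing $\zeta$ by $\gamma_rG'$, with $G'$ standard normal, costs at most $C\lambda^{-1/2}e^{-|z|/C}$. For $|z|<1$ this is immediate.

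By the formula for $v$, there is a rotation $(G_1,G_2)$ of $(G,G')$ such that now $\Theta=\sqrt{v/\pi}\,G_1+O(|zG'|/\sqrt\lambda)$. It remains to bound the probability of
\[
|\sqrt{v/\pi}\,G_1-z|\le C\lambda^{-1/2}(1+z^2+G_1^2+G_2^2).
\]
At negligible cost we may assume $|G_1|,|G_2|\le\delta\sqrt\lambda$. For small $\delta$ the inequality then forces
\[
|z|/C-1-|G_2|\le|G_1|\le C(1+|z|+|G_2|).
\]
Given $G_2$, it therefore confines $G_1$ to a set of length $C\lambda^{-1/2}(1+z^2+G_2^2)$ on which its density is at most $\exp\{-(|z|/C-1-|G_2|)_+^2/2\}$. The expectation of the product is negligible.

5) Let $|y|\ge\max(1,\delta\lambda/2)$ and $m\ge2$. By Lemma~\ref{lem:basic}(iii) and $ED^3\le C$,
\[
P(|m\Psi(\theta)-\lambda|>|y|/2)\le P(D\ge|y|^{1/2}/C)\le C|y|^{-3/2}.
\]
Outside this event $S$ lies between the binomial counts $\#\{i:V_i\le\pi\pm|y|/(2m)\}$. Bernstein's inequality gives $P(|S-\lambda|\ge|y|)\le C|y|^{-3/2}$, which is trivial for $m=1$. The normal tail obeys the same bound. Since $1\le b\le C|y|$, the assertion follows. In all remaining cases $\lambda$ and $y$ are bounded, and it suffices to enlarge $C$.
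\end{proof}

The next lemma combines the classes. The decay of its second term in $y$ is essential, because $y$ will be random with a spread which may be much larger than $\tau$.

\begin{lemma}\label{lem:many}
Assume (A1)--(A5) and $\pi\in I_0$. Let $\eta_j=S_j-n_j\pi$, where the $S_j$ are independent counts as in Lemma~\ref{lem:one} for fixed class sizes $n_1\ge\dots\ge n_J\ge1$. For $a_1\ge\dots\ge a_J>0$ put $W=\sum_ja_j$, $\tau^2=v\sum_ja_j^2n_j$ and $B=\tau+W$. Then, for all $y$,
\[
\Big|P\Big(\sum_ja_j\eta_j\ge y\Big)-P(\tau G\ge y)\Big|\le\frac C{\sqrt{n_1\pi}}+C\,\frac WB\Big(1+\frac{|y|}B\Big)^{-5/4}.
\]
\end{lemma}

\begin{proof}
Let $q=5/4$ and $b_j=1+\sqrt{n_j\pi}$, so that $a_jb_j\le CB$. Couple $\eta_j$ with $G_j\sim N(0,n_jv)$ by the quantile transform, independently over $j$, and put $R_j=\eta_j-G_j$. Let $F_j(u)=P(\eta_j\ge u)-P(G_j\ge u)$. By Lemma~\ref{lem:one},
\[
E|R_j|=\int|F_j|\le C,\qquad E|R_j|^q\le C\int|u|^{q-1}|F_j(u)|\,du\le Cb_j^{q-1},
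\]
where we used $|s-t|^q\le C|\int_s^t|u|^{q-1}du|$. For any index set $\mathcal J$, the von Bahr--Esseen inequality gives
\[
E\Big|\sum_{j\in\mathcal J}a_j(R_j-ER_j)\Big|^q\le C\sum_ja_j(a_jb_j)^{q-1}\le CB^q .
\]
Hence $\|\sum_{\mathcal J}a_j\eta_j\|_q\le CB$ and
\begin{equation}\label{eq:tail}
P\Big(\Big|\sum_{j\in\mathcal J}a_j\eta_j\Big|\ge t\Big)\le C(1+t/B)^{-q},\qquad t\ge0 .
\end{equation}
As $\tau G$ obeys the same bound, this proves the lemma if $W\ge\tau$.

Let $W<\tau$. Following Lindeberg's method, replace $\eta_j$ by $G_j$ for $j=1,\dots,J$ in turn. The first replacement costs at most $C/b_1$. For $j\ge2$ the cost is at most $\int|F_j(u/a_j)|\psi_j(y-u)\,du$, where $\psi_j$ is the density of $\sum_{i<j}a_iG_i+\sum_{i>j}a_i\eta_i$. With $\tau_j^2=v\sum_{i\le j}a_i^2n_i$, \eqref{eq:tail} shows that
\[
\psi_j(t)\le\tau_{j-1}^{-1}\Big[P\Big(\Big|\sum_{i>j}a_i\eta_i\Big|\ge\frac{|t|}2\Big)+e^{-t^2/(8\tau^2)}\Big]\le C\tau_{j-1}^{-1}(1+|t|/B)^{-q}.
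\]
So the range $|u|\le B+|y|/2$ contributes at most $Ca_j\tau_{j-1}^{-1}(1+|y|/B)^{-q}$. On its complement,
\[
|F_j(u/a_j)|\le Ca_j(a_jb_j)^{1/2}|u|^{-3/2}\le Ca_jB^{-1}(1+|y|/B)^{-q}.
\]
It remains to sum over $j$. Let $W_j=\sum_{i\le j}a_i$. Since $a_in_i$ is nonincreasing, $\tau_j^2/\tau^2\ge W_j/W$. Consequently,
\[
\sum_{j\ge2}\frac{a_j}{\tau_{j-1}}\le\sum_{j\ge1}\frac{a_j}{\tau_j}\le\frac{\sqrt W}\tau\sum_j\frac{a_j}{\sqrt{W_j}}\le\frac{2W}\tau\le\frac{4W}B .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:BE}]
Let $\nu=np_k$. We may assume that $\nu$ is large and, by monotonicity, that $|t|\le\nu^{1/4}$.

1) Put $x=c_k+t\omega_k/(\sqrt n\,s_2f(c_k))$. Since $\omega_k/(\sqrt n\,s_2)\asymp\pi_k/\sqrt\nu$, Lemma~\ref{lem:basic}(ii) gives $\pi\in I_0$ and
\begin{equation}\label{eq:level}
\sqrt n\,s_2(\pi-\pi_k)=t\omega_k(1+O(|t|/\sqrt\nu)).
\end{equation}
Let $S_j$ count the residuals of class $j$ not exceeding $x$, and $\eta_j=S_j-n_j\pi$. Both weightings satisfy $\sum_j\hat w_jn_j=n\hat s_2$. Hence \eqref{eq:est} shows that
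\begin{equation}\label{eq:event}
T_k\le t\iff\sum_j\hat w_j\eta_j\ge\Xi,
\end{equation}
where
\begin{equation}\label{eq:Xi}
\Xi=(1-\alpha)n_k-\pi n\hat s_2=ns_2(\pi_k-\pi)+\sum_{i=1}^n\ell_{k,\pi}(Z_i)-\pi n|\hat\bp-\bp|^2 .
\end{equation}

2) Let $\tau^2=ns_*v$ and $\omega^2(\pi)=E\ell_{k,\pi}^2+s_*v$. By \eqref{eq:adm} and Lemma~\ref{lem:basic}(ii), $\omega^2(\cdot)$ has derivative $O(s_2)$. Therefore
\begin{equation}\label{eq:omega}
\omega(\pi)=\omega_k(1+O(|t|/\sqrt\nu)).
\end{equation}
Write $G=n^{-1/2}\sum_iG_i$ with i.i.d.\ standard normal $G_i$. The summands $\ell_{k,\pi}(Z_i)-\sqrt{s_*v}\,G_i$ have variance $\omega^2(\pi)\asymp p_k$ and third absolute moment $O(p_k)$. The vector $\hat\bp-\bp$ is the mean of $n$ i.i.d.\ centered vectors of norm at most $\sqrt2$. Thus $n|\hat\bp-\bp|^2$ is bounded in $L_2$, and it changes by $O(n^{-1/2})$ in $L_2$ if one of these vectors is set to zero. Now \eqref{eq:CS} yields
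\begin{equation}\label{eq:labels}
\sup_y\Big|P(\Xi-\tau G\le y)-\Phi\Big(\frac{y+ns_2(\pi-\pi_k)}{\sqrt n\,\omega(\pi)}\Big)\Big|\le\frac C{\sqrt\nu}.
\end{equation}
With \eqref{eq:level} and \eqref{eq:omega} we obtain $|P(\tau G\ge\Xi)-\Phi(t)|\le C/\sqrt\nu$.

3) Let $\hat\tau^2=v\sum_j\hat w_j^2n_j$. Then $\hat\tau^2/\tau^2$ equals $\hat s_2^2/s_2^2$ or $\sum_j\hat p_j^3/s_3$. We have $E|\hat\bp-\bp|^2\le1/n\le Cs_2/\nu$ and, by Rosenthal's inequality and \eqref{eq:adm},
\[
E\sum_j|\hat p_j-p_j|^3\le C(s_2^{1/2}n^{-3/2}+n^{-2})\le Cs_3\nu^{-3/2}.
\]
The triangle inequalities in $\ell_2$ and $\ell_3$ give $E\min(1,|\hat\tau/\tau-1|)\le C/\sqrt\nu$. It follows that $|P(\hat\tau G\ge\Xi)-P(\tau G\ge\Xi)|\le C/\sqrt\nu$. Further, outside an event of probability $C/\sqrt\nu$ we have $\tau/2\le\hat\tau\le2\tau$ and $\max_jn_j\ge n\max_jp_j/2$. In that case $\pi\max_jn_j\ge\nu/C$, and the weights of the nonempty classes sum to at most $2\chi$.

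4) Apply Lemma~\ref{lem:many} conditionally on the labels, with $a_j=\hat w_j$ and the nonempty classes ordered by size. Its bound is increasing in $W$. By step 3),
\[
|P(T_k\le t)-P(\tau G\ge\Xi)|\le\frac C{\sqrt\nu}+C\,EH(\Xi),\qquad
H(y)=\frac\chi{\tau+\chi}\Big(1+\frac{|y|}{\tau+\chi}\Big)^{-5/4}.
\]
Since $H(y)\le CH(y-u)$ for $|u|\le\tau$, we have $EH(\Xi)\le C\,EH(\Xi-\tau G)$. The function $H$ has integral $8\chi$ and total variation at most $2$. So \eqref{eq:labels} and integration by parts give
\[
EH(\Xi-\tau G)\le\frac{8\chi}{\sqrt n\,\omega(\pi)}+\frac C{\sqrt\nu}\le\frac{C\chi}{\sqrt\nu},
\]
which proves the theorem.

For known standardization and pooling, $\sum_j\eta_j$ is a centered binomial variable independent of the labels. The classical Berry--Esseen bound $C/\sqrt{n\pi}\le C/\sqrt\nu$ then replaces step 4).
\end{proof}

\subsection{Proofs of the joint limit theorems}

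The bootstrap sample is the original sample with random multiplicities, which are independent of the data. Allowing for multiplicities in the next two lemmas lets us treat both samples at once.

\begin{lemma}\label{lem:osc}
Let $\mathbb V(u)=\sum_ia_i(\ind\{V_i\le u\}-u)$ for finitely many real $a_i$, and let $m\ge1$. There is a random variable $\mathcal O$ with $E\mathcal O^8\le C[(\sum_ia_i^2/m)^4+\sum_ia_i^8/m]$ such that for all $0\le u\le u'\le1$
\[
|\mathbb V(u')-\mathbb V(u)|\le\mathcal O\,\big(1+\sqrt{mu'}-\sqrt{mu}\big)(1+mu')^{1/3}.
\]
\end{lemma}

\begin{proof}
Let $O_l$ be the oscillation of $\mathbb V$ on the cell $[(l-1)^2/m,\,l^2/m]\cap[0,1]$, $l\ge1$. Split the cell into two intervals $[u_0,u_0+h]$ with $h\le\min(1/2,l/m)$. On each of them $s\mapsto(\mathbb V(u_0+s)-\mathbb V(u_0))/(1-s)$ is a martingale. The inequalities of Doob and Rosenthal give
\[
EO_l^8\le Cl^4\Big[\Big(\sum_ia_i^2/m\Big)^4+\sum_ia_i^8/m\Big].
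\]
Since $\sum_ll^{4-16/3}<\infty$, the variable $\mathcal O=C\sup_lO_l\,l^{-2/3}$ has the stated moment bound. The interval $[u,u']$ is covered by at most $2+\sqrt{mu'}-\sqrt{mu}$ cells, all with $l\le1+\sqrt{mu'}$.
\end{proof}

\begin{lemma}\label{lem:rem}
Assume (A1)--(A4). There is a nondecreasing function $h\ge1$ with $h(\lambda)/\sqrt\lambda\downarrow0$ as $\lambda\to\infty$ which has the following property. Let a class consist of i.i.d.\ $U_i$ with fixed integer multiplicities $N_i\ge1$. Put $m=\sum_iN_i$ and $\Lambda=\sum_iN_i^8/m$, and let $S(x)$ count its residuals not exceeding $x$, with multiplicities. Then there is a random variable $\mathcal R$ with $E\mathcal R\le C\Lambda$ such that
\[
\Big|S(x)-m\pi-\sum_iN_i\xi_x(U_i)\Big|\le\mathcal R\,h(m\pi)\qquad\text{for all }\pi\in I_0 .
\]
Under (A5) one may take $h(\lambda)=(1+\lambda)^{1/3}$.
\end{lemma}

\begin{proof}
If the class has only one distinct observation, then $\Lambda=m^7$ and we take $\mathcal R=Cm(1+|\bY_1|)$. Otherwise $\hat\sigma>0$ almost surely. With $a_i=N_i$, the remainder equals
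\[
[\mathbb V(\Psi(\theta))-\mathbb V(\pi)]+[m(\Psi(\theta)-\pi)-m\bd^\top\bar\bY].
\]
By Jensen's inequality, $E\mathcal O^8+ED^2\le C\Lambda$. By Lemmas~\ref{lem:basic}(iii) and \ref{lem:osc}, the first bracket is at most
\[
C\mathcal O(1+D)^{5/3}(1+\lambda)^{1/3}\le C(1+D^2+\mathcal O^8)(1+\lambda)^{1/3}
\]
in absolute value. For the second, note that $\hat\sigma-1-\bar Y_2/2=-(\bar Y_1^2+(\hat\sigma-1)^2)/2$. Hence $mf(x)(\theta-x)=m\bd^\top\bar\bY+O(D^2)$. Also $|m\bd^\top\bar\bY|\le C\sqrt\lambda D$.

Let $0<\delta\le\delta_0$, with $\delta_0$ a small constant. If $D>\delta\sqrt\lambda$, the second bracket is $O(D^2/\delta)$ by Lemma~\ref{lem:basic}(iii). If $D\le\delta\sqrt\lambda$, then $\Psi(\theta)/\pi=1+O(D/\sqrt\lambda)$. By Lemma~\ref{lem:basic}(ii) the bracket is then $O(e(\delta)\sqrt\lambda D+D^2)$, where $e(\delta)\to0$ as $\delta\to0$, and it is $O(D^2)$ under (A5). So take $\mathcal R=C(1+D^2+\mathcal O^8)$ and
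\[
h(\lambda)=(1+\lambda)^{1/3}+\inf_{\delta\le\delta_0}\big(e(\delta)\sqrt\lambda+1/\delta\big),
\]
omitting the infimum under (A5).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:CLT} and \ref{th:boot}]
Let $N_i=1$ for all $i$, or let $(N_i)$ be the multinomial bootstrap counts. In steps 1) and 2), $\hat\bp$, $\hat w_j$, $\eta_j$, $\Xi$, $T_k$ and $L_k$ are computed with these multiplicities, and sums over $j$ run over nonempty classes. Put $\nu=\min_\calK np_k$. In both cases $|\hat\bp-\bp|^2=O_P(1/n)$. Hence $\hat s_2=O_P(s_2)$ and $\sum_j\hat w_j=O_P(1)$.

1) Let $\Lambda_j$ and $\mathcal R_j$ be given by Lemma~\ref{lem:rem} for class $j$, conditionally on labels and multiplicities. We claim that
\begin{equation}\label{eq:Lambda}
\sum_j\hat w_j\Lambda_j^2=O_P(1).
\end{equation}
For the original sample $\Lambda_j=1$. For the resample, with class sizes $n_j^*$, Jensen's inequality gives $\Lambda_j^2\le\sum_{Z_i=j}N_i^{15}/n_j^*$. For the weighted estimator the sum in \eqref{eq:Lambda} is thus at most $n^{-1}\sum_iN_i^{15}=O_P(1)$. For the pooled estimator, condition on the labels and on $n_j^*$. The $N_i$ of class $j$ are then binomial with parameters $n_j^*$ and $1/n_j$. So the conditional mean of $\Lambda_j^2$ is at most $C(1+(n_j^*/n_j)^{14})$. This has bounded expectation, since $n_j^*$ is binomial with mean $n_j\ge1$. Hence the sum is $O_P(Ks_2)=O_P(1)$.

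2) Let $t_n$ be an arbitrary constant $\ge1$ in case (i), and $t_n=(\log n)^{2/3}$ in case (ii). For $k\in\calK$ and $|t|\le t_n$ define $x$ as in the proof of Theorem~\ref{th:BE}. Then $\pi/\pi_k=1+O(t_n/\sqrt{np_k})$, and \eqref{eq:level} holds, in case (i) with relative error $o(1)$. By \eqref{eq:Xi},
\[
\sum_j\hat w_j\eta_j-\Xi=ns_2(\pi-\pi_k)-\sqrt n\,\omega_kL_k+E_1+E_2+E_3+E_4,
\]
where
\begin{align*}
E_1&=\sum_j\hat w_j\Big(\eta_j-\sum_{Z_i=j}N_i\xi_x(U_i)\Big),\\
E_2&=\sum_iN_i(\hat w_{Z_i}-w_{Z_i})\xi_x(U_i),\\
E_3&=\sum_iN_iw_{Z_i}(\xi_x-\xi_{c_k})(U_i),\\
E_4&=2(\pi-\pi_k)\sum_iN_i(p_{Z_i}-s_2)+\pi n|\hat\bp-\bp|^2 .
\end{align*}
In the following bounds the $O_P(1)$ factors do not depend on $k$ or $t$.

Since $n\hat p_j\pi\le2np_k\hat p_j/s_2$, the monotonicity properties of $h$ give
\[
|E_1|\le h(np_k)\sum_j\hat w_j\mathcal R_j(1+2\hat p_j/s_2)^{1/2}.
\]
The conditional mean of this sum is at most $C(\sum_j\hat w_j\Lambda_j^2)^{1/2}(\sum_j\hat w_j+2\hat s_2/s_2)^{1/2}$. By \eqref{eq:Lambda}, $|E_1|\le h(np_k)O_P(1)$.

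The coefficients $a_i=N_i(\hat w_{Z_i}-w_{Z_i})$ satisfy $\sum_ia_i^2\le4|\hat\bp-\bp|^2\sum_iN_i^2=O_P(1)$. Thus $\sum_ia_i\bY_i=O_P(1)$, and Lemma~\ref{lem:osc} with $m=1$ shows that $|E_2|\le O_P(1)$.

For $E_3$ use Lemma~\ref{lem:osc} with $m=n$ and $a_i=N_iw_{Z_i}/s_2\le CN_i$. The centered indicators contribute at most
\[
s_2(1+Ct_n/\sqrt{s_2})(1+2np_k/s_2)^{1/3}O_P(1)\le t_n(np_k)^{1/3}O_P(1).
\]
The remaining part is at most $|\bd(x)-\bd(c_k)|s_2\sqrt n\,O_P(1)$. By Lemma~\ref{lem:basic}(ii), this is $\sqrt{np_k}\,o_P(1)$ in case (i) and $t_nO_P(1)$ in case (ii).

Lastly, $\sum_iN_i(p_{Z_i}-s_2)=O_P(s_2\sqrt n)$, so that $|E_4|\le t_nO_P(1)$.

Dividing by $\sqrt n\,\omega_k\asymp\sqrt{np_k}$, we obtain
\[
e_n:=\max_{k\in\calK}\sup_{|t|\le t_n}\Big|\frac{\sum_j\hat w_j\eta_j-\Xi}{\sqrt n\,\omega_k}-(t-L_k)\Big|=
\begin{cases}o_P(1)&\text{in case (i)},\\ O_P(t_n\nu^{-1/6})&\text{in case (ii)}.\end{cases}
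\]
We invert \eqref{eq:event} in the manner of \citet{Gh}, taking $t$ just above $L_k+e_n$ and just below $L_k-e_n$. This gives
\begin{equation}\label{eq:inv}
\max_\calK|T_k-L_k|\le e_n\qquad\text{on the event }\Big\{\max_\calK|L_k|+e_n<t_n\Big\}.
\end{equation}

3) From now on the bootstrap versions carry a star. Note that $L_k^*-L_k$ is the centered bootstrap sum of the variables $\phi_k/\omega_k$.

In case (i), $|\phi_k|\le C(1+\sqrt{p_k}\,|\bY|)$. Together with $\omega_k^2\asymp p_k$ and $np_k\to\infty$, this implies Lindeberg's condition. That condition in turn yields the weak law for the empirical second moments of $(\phi_k/\omega_k)_k$ and, by Markov's inequality, the conditional Lindeberg condition in probability. Along any subsequence on which the dimension and the covariance matrix converge, $(L_k)_k$ and, conditionally in probability, $(L_k^*-L_k)_k$ therefore have the same Gaussian limit. Its marginals are continuous, so the convergence is uniform over rectangles. As the constant $t_n$ was arbitrary, \eqref{eq:inv} gives $T_k-L_k=o_P(1)$ and $T_k^*-L_k^*=o_P(1)$.

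In case (ii) we have $|\calK|\le n$. Replace $\bY$ in $\phi_k$ by the centered version $\bY'$ of $\bY\ind\{|\bY|\le n^{1/3}\}$. This changes $\phi_k/\omega_k$ by the inner product of a bounded nonrandom vector with $(w_Z/s_2)(\bY-\bY')$. The latter vector does not depend on $k$ and has second moment $O(n^{-1/3})$. Hence $(L_k)_k$, $(L_k^*)_k$ and, under the natural coupling, $\bm\Gamma$ change by $O_P(n^{-1/6})$ in the maximum norm.

The truncated coordinates have variances tending to one uniformly. They are bounded by $B_n=C(\sqrt{n/\nu}+n^{1/3})$, and $B_n^2(\log n)^7=o(n)$. By the quoted results of \citet{CCK}, the laws of $(L_k)_k$ and, conditionally in probability, of $(L_k^*-L_k)_k$ approach that of $\bm\Gamma$ uniformly over rectangles. In particular, $\max_\calK(|L_k|+|L_k^*|)=O_P(\sqrt{\log n})=o_P(t_n)$. Now \eqref{eq:inv} gives
\[
\max_\calK\big(|T_k-L_k|+|T_k^*-L_k^*|\big)=O_P((\log n)^{-2/3}),
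\]
and shifts of this size change Gaussian rectangle probabilities by $o(1)$.

In both cases, the laws of $(T_k)_k$ and, conditionally in probability, of $(T_k^*-T_k)_k$ thus approach that of $\bm\Gamma$ uniformly on $\mathcal A$. Since $\mathcal A$ is invariant under coordinatewise scaling, both theorems follow.
\end{proof}

\subsection{Proofs of Section~\ref{sec:ex}}

For a normal sample of size $m\ge3$, the residual vector is uniform on the sphere of radius $\sqrt m$ in the hyperplane of vectors with sum zero. A single residual therefore has a density proportional to $(1-u^2/(m-1))^{(m-4)/2}$ on $|u|<\sqrt{m-1}$. By Stirling's formula, this density equals
\[
\varphi(u)\Big[1-\frac{u^4-6u^2+3}{4m}+O(m^{-2})\Big]
\]
locally uniformly. Integrating from $0$ to $x$ and using symmetry, we get
\begin{equation}\label{eq:bias}
ES-m\Phi(x)\to\tfrac14(x^3-3x)\varphi(x),\qquad m\to\infty,
\end{equation}
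locally uniformly in $x$.

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
(i) By \eqref{eq:est}, $\hat c_1\le x$ if and only if $F_K(x)\ge(1-\alpha)n_1/\nu$. Here $F_K(x)$ is
\[
\frac1{\nu^2K}\sum_jn_jS_j(x)\qquad\text{or}\qquad\frac1{\nu^2K}\sum_jn_j^2\cdot\frac1{\nu K}\sum_jS_j(x)
\]
for the weighted and the pooled estimator, respectively. Any two class sizes converge in law to independent Poisson variables with mean $\nu$, and they have bounded moments. By Chebyshev's inequality, $F_K(x)$ converges in probability to a nonrandom limit $F(x)$. This limit is $1+1/\nu$ times a mixture of the residual c.d.f.s of all sample sizes, with positive weights. Hence $F$ increases strictly from $0$ to $1+1/\nu$.

On $\{n_1=\nu\}$, the estimator $\hat c_1$ therefore converges in probability to $\inf\{x:F(x)\ge1-\alpha\}$. The factor $\sqrt n\,s_2f(c_1)/\omega_1$ has a finite limit. So every neighbourhood of a certain point has, asymptotically, probability at least $e^{-\nu}\nu^\nu/\nu!\ge1/(e\sqrt\nu)$ under the law of $T_1$. Since $\Phi$ is continuous, the claim follows.

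(ii) We use the notation of the proof of Theorem~\ref{th:BE} with $k=1$. Note that $x\to x_0$, $s_2\to a^2$, and $\omega_1$ has a positive limit. With probability $1-O(n^{-1/2})$ we have $|\hat s_2-s_2|\le n^{-1/4}$ and $n_j\ge np_j/2\ge\sqrt n/C$ for all $j$. Condition on such labels, and let $\mu_j$ be the conditional mean of $\eta_j$. Then $|\mu_j|\le C$ by Lemma~\ref{lem:one}.

In \eqref{eq:event} replace $\eta_j$ by an $N(\mu_j,n_jv)$ variable for $j=1,\dots,K$ in turn. The first step costs $O(n^{-1/2})$. For $j\ge2$, the difference $\tilde F_j$ of the two tail functions has integral zero. It still obeys the bound of Lemma~\ref{lem:one}, because $\mu_j$ is bounded. The sum of the other terms contains a normal summand with variance of order $n$. So its density $\psi_j$ satisfies
\[
|\psi_j(y-u)-\psi_j(y)|\le C\min(n^{-1/2},|u|/n)\le Cn^{-5/8}|u|^{1/4}.
\]
Thus step $j$ costs at most $Cn^{-5/8}\int|u|^{1/4}|\tilde F_j(u)|\,du\le Cn^{-5/8}n_j^{1/8}$. By Jensen's inequality the total cost is $O(K^{7/8}/\sqrt n)$.

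By \eqref{eq:bias}, $\hat s_2\sum_j\mu_j=K(\vartheta\omega_1+o(1))$, uniformly over the labels considered. Replacing $\hat\tau$ by $\tau$ costs $O(n^{-1/2})$, as before. Up to an error $o(K/\sqrt n)$, the probability $P(T_1\le t)$ therefore lies between two probabilities of the form
\[
P\big(\Xi-\tau G\le K(\vartheta\omega_1\pm o(1))\big),
\]
with nonrandom $o(1)$. The assertion now follows from \eqref{eq:level}, \eqref{eq:omega} and \eqref{eq:labels}.
\end{proof}

\end{document}
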